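# The Power of Adaptivity in Constrained Active Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many label queries adaptivity can save in agnostic least squares over a convex set $\mathcal C\subseteq\mathbb R^d$. If $\mathcal C$ is symmetric, then on every design matrix an adaptive algorithm with $m$ queries and accuracy $\varepsilon$ can be replaced by a non-adaptive one with $O(m^2\log^2(m/\varepsilon))$ queries and accuracy $O(\varepsilon)$. The square is necessary for the $\ell_1$ and nuclear-norm balls. We then identify the symmetric sets for which adaptivity helps: up to logarithms, the largest gap over all designs is polynomially equivalent to the type-2 constant of $\mathcal C$. When this constant is bounded, a clipped form of ellipsoid-regularized leverage scores gives the query complexity of every individual design, up to constant factors in cost and accuracy, even against adaptive algorithms. Without symmetry the gap can be exponential. We show that $O(\log(m/\varepsilon))$ batches of queries restore the quadratic bound for every convex set, and that the simplex can require $\Omega(\log m)$ batches.

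## 1 Introduction

In *active constrained linear regression*, a matrix $A\in\mathbb R^{n\times d}$ and a compact convex set $\mathcal C\subseteq\mathbb R^d$ are known, and each entry of $b\in\mathbb R^n$ costs one query. The task is to find a feasible point whose loss $\mathcal L(x)=\|Ax-b\|^2$ is close to
$$\mathrm{opt}_{\mathcal C}=\min_{x\in\mathcal C}\mathcal L(x).$$
Nothing is assumed about how $b$ was generated. When each label is a long simulation, one would like to request all labels in parallel. We ask what this costs on a given instance $(A,\mathcal C)$.

**Existing work on active regression.** Without constraints, $O(d/\varepsilon)$ non-adaptive queries suffice, and adaptivity does not help on the worst design (Chen and Price, 2019). Gajjar et al. (2026) enclose $\mathcal C$ in an ellipsoid and use it to regularize the leverage scores, which replaces $d$ by an effective dimension. They prove a matching lower bound for ellipsoidal constraints on a repeated-identity design, in a range of accuracies. They leave open whether ellipsoids are too coarse for structured sets, what the right lower bound is for general designs, and whether adaptivity improves instance-dependent bounds. We show that one geometric parameter governs all three questions.

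**Existing work on adaptivity.** Heinrich (2023) separates adaptive from non-adaptive randomized sampling for noiseless approximation in mixed-norm balls. His bounds give a nearly quadratic gap in the number of samples, and our block designs build on his construction. Krieg, Novak and Ullrich (2024, 2026) bound the gain in *error* from adaptivity on general convex sets when arbitrary linear measurements are allowed. Their first paper also treats point queries under the uniform norm. For agnostic binary classification, Price and Zhou (2023) give an adaptive algorithm that is optimal up to the logarithm of a covering number. These results do not bound the non-adaptive label complexity of least squares in terms of the adaptive one.

**Taking the geometry into account.** In passive estimation with Gaussian noise, linear or width-based methods are nearly minimax over quadratically convex sets (Donoho, Liu and MacGibbon, 1990), intersections of ellipsoids (Juditsky and Nemirovski, 2018), and certain type-2 bodies (Neykov, 2025). This suggests type 2 as the relevant property. Our setting has two further difficulties. The learner chooses its observations, and any noise added to hide a signal becomes part of the objective being minimized.

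### 1.1 Our contributions

Let $m_1(\varepsilon)$ and $m_\infty(\varepsilon)$ be the non-adaptive and adaptive query complexities of an instance at accuracy $\varepsilon$. Section 2 gives the definitions.

**A quadratic law.** For every symmetric $\mathcal C$ and every $A$, Theorem 5 gives
$$m_1(C\varepsilon)\le C\,m_\infty(\varepsilon)^2\log^2\big(m_\infty(\varepsilon)/\varepsilon\big),$$
with no dependence on $n$ or $d$. Theorem 8 shows that the exponent 2 is optimal.

**Instance-optimal sampling.** We define an explicit sum of clipped scores, $d_{\rm clip}$. If $\mathcal C$ has type-2 constant $\tau$, then Theorems 4 and 6 give, for every design,
$$m_1(C\varepsilon)\le C\,d_{\rm clip}(\varepsilon),\qquad d_{\rm clip}(C\tau^2\varepsilon)\le C\tau^4\,m_\infty(\varepsilon).$$
The losses are constant for ellipsoids and for $\ell_p$ balls with fixed $2\le p<\infty$. They are polylogarithmic for boxes and spectral-norm balls.

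**A converse.** Whenever $\tau$ is large, there is a design on which adaptivity saves a factor of nearly $\tau$. There is also a design on which another non-adaptive method beats the clipped scores of every outer ellipsoid by a factor of nearly $\tau^2$ (Theorem 8).

**Constraints without symmetry.** Over the simplex, $h$ batches can be exponentially cheaper than $h-1$ batches, for every $h\ge2$ (Theorem 10). Logarithmically many batches always suffice for the quadratic law (Theorem 5).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Let $K=A\mathcal C$, let $P_K$ be the Euclidean projection onto $K$, and let $v^\star=P_K(b)$. The excess loss of $v\in K$ is $\Delta(v)=\|v-b\|^2-\mathrm{opt}_{\mathcal C}$.

If $\mathcal C=-\mathcal C$, we restrict to its span, so that it is the unit ball of a norm $\|\cdot\|_{\mathcal C}$. Its *type-2 constant* $\tau\ge1$ is the least number such that
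$$\mathbb E\Big\|\sum_jg_jx_j\Big\|_{\mathcal C}^2\le\tau^2\sum_j\|x_j\|_{\mathcal C}^2$$
for all finite sequences $(x_j)$, where the $g_j$ are independent standard Gaussians. It equals 1 for ellipsoids, is $O(\sqrt p)$ for $\ell_p$ balls with $p\ge2$, and is $O(\sqrt{\log 2d})$ for boxes and spectral-norm balls. For $\ell_p$ balls with $p<2$ it is of order $d^{1/p-1/2}$.

The problem depends only on $K$. We may therefore assume that $A$ has full column rank, by passing to $\mathbb R^d/\ker A$. This does not increase $\tau$.

**Query model.** Like Gajjar et al., we assume that the scale of the optimum is known. The learner is promised that $\mathrm{opt}_{\mathcal C}\le\sigma^2$, and we rescale so that $\sigma=1$. An algorithm has *accuracy* $\varepsilon$ if, for every such $b$, it returns $\hat v=A\hat x\in K$ with $\Delta(\hat v)\le\varepsilon$ with probability at least $2/3$. We may assume that it never repeats a query, and that it respects its budget and returns a feasible point on every input.

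Let $m_h(\varepsilon)$ be the least positive budget that achieves accuracy $\varepsilon$ with at most $h$ batches of queries, where each batch may depend on earlier answers.

If $\sigma^2$ is within a constant factor of the optimum, accuracy $\varepsilon$ means relative error $1+O(\varepsilon)$. Conversely, appending a zero row with label 1 puts the optimum in $[1,2]$ and changes no excess loss. Our lower bounds thus also apply to relative error.

We use two standard facts throughout.

**Lemma 1 (Projection).** *Every $v\in K$ satisfies $\|v-v^\star\|^2\le\Delta(v)$. If $\hat v=P_K(b+e)$ and $u=\hat v-v^\star$, then*
$$\Delta(\hat v)\le2\langle u,e\rangle-\|u\|^2 .$$

*Proof.* For $v\in K$ and any $y$, convexity gives $\|P_K(y)-y\|^2+\|v-P_K(y)\|^2\le\|v-y\|^2$. Take $y=b$ for the first claim. Take $y=b+e$ and $v=v^\star$ for the second. ∎

**Lemma 2 (Chen and Price, 2019, Theorem 1.1).** *For an affine subspace $V\subseteq\mathbb R^n$, one can use $O(\dim V)$ non-adaptive queries to find $v\in V$ with $\|v-b\|\le2\operatorname{dist}(b,V)$ with probability at least $0.99$.*

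## 3 Sampling with little or no adaptivity

### 3.1 Clipped ellipsoid scores

Let $\mathcal Q=\{Q\succeq0: x^\top Qx\le1\text{ for all }x\in\mathcal C\}$ be the family of centered outer ellipsoids. For $Q\in\mathcal Q$ and $\lambda>0$, set
$$H=H_Q=A(A^\top A+\lambda Q)^{-1}A^\top .$$
The diagonal entries of $H$ are the scores of Gajjar et al. We modify them in two ways. We discard small eigenvalues, as they do in their lower bound, and we charge each row at most one query.

**Definition 3 (Clipped scores).** Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue at least $\lambda$. Define
$$w_i=\min\Big\{1,\frac{(H\Pi)_{ii}}{\lambda}\Big\},\qquad d_{\rm clip}(\lambda)=\max\Big\{1,\ \inf_{Q\in\mathcal Q}\sum_{i=1}^nw_i\Big\}.$$

We always have $\sum_iw_i\le\operatorname{tr}(H)/\lambda$, which is the leading term in the convex bound of Gajjar et al. Because of the clipping, $d_{\rm clip}$ depends on the rows of $A$ as well as on the spectrum of $H$.

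> **Algorithm 1: Clipped score sampling**
>
> **Given:** $A$, $\mathcal C$, $Q\in\mathcal Q$, $\lambda\in(0,1/2]$, and query access to $b$.
>
> 1. Let $V$ be spanned by the eigenvectors of $H$ with eigenvalue at least $1/2$.
> 2. Draw the queries of Lemma 2 for $V$, and draw independent $\xi_i\sim\mathrm{Bernoulli}(w_i)$. Request those queries and all rows with $\xi_i=1$.
> 3. Compute $v_0\in V$ by Lemma 2. Set $z_i=\xi_i(b-v_0)_i/w_i$, with $z_i=0$ if $w_i=0$.
> 4. Return $P_K(v_0+\Pi z)$.

**Theorem 4.** *Algorithm 1, aborted if $\sum_i\xi_i>10\sum_iw_i$, has accuracy $400\lambda$ and makes $O(\sum_iw_i)$ queries. Hence $m_1(400\lambda)\le C\,d_{\rm clip}(\lambda)$ for $\lambda\le1/2$.*

The proof is a bias and variance calculation, given in Appendix A.1.

### 3.2 A quadratic bound for all convex constraints

Ellipsoids can be poor approximations of $\mathcal C$. The next theorem uses the optimal adaptive algorithm itself to choose the sampling distribution.

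**Theorem 5 (Quadratic law).** *There is an absolute constant $C$ such that the following holds for every $A$, every compact convex $\mathcal C$, and every $\varepsilon\le1/C$. With $m=m_\infty(\varepsilon)$ and $h=\lceil C\log(m/\varepsilon)\rceil$,*
$$m_h(C\varepsilon)\le C\,m^2\log^2(m/\varepsilon).$$
*If $\mathcal C$ is symmetric, the same bound holds with $h=1$.*

**Proof sketch.** Run the adaptive algorithm on a known vector $v\in K$ and record how likely it is to query each row. Since the algorithm tolerates adversarial residuals, sampling with these probabilities estimates the correlation of the residual with any one short feasible direction at $v$. Next, running the algorithm on guessed answers produces $\exp(O(m\log(m/\varepsilon)))$ directions that control all the others. Repeating the sample $O(m\log(m/\varepsilon))$ times handles this whole list and halves the excess loss. For symmetric sets, the distribution obtained at $v=0$ serves every iteration. The full proof is in Appendix A.2.

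## 4 Lower bounds

We prove three kinds of lower bounds:

1. Adaptive algorithms cannot substantially beat the clipped scores on any design when $\tau$ is small.
2. Non-adaptive algorithms lose on some design whenever $\tau$ is large.
3. Over the simplex, algorithms with few batches can lose exponentially.

### 4.1 Lower bound for every design

**Theorem 6.** *There is an absolute constant $C_1$ such that, for every symmetric $\mathcal C$ with type-2 constant $\tau$, every $A$, and every $\varepsilon>0$,*
$$m_\infty(\varepsilon)\ge c\,\tau^{-4}\,d_{\rm clip}(C_1\tau^2\varepsilon).$$

**Proof sketch.** We minimize the sum of the largest eigenvalues of $DH_QD$ over the ellipsoid $Q$ and over row weights $D$, with a logarithmic penalty on the weights. The dual solution is the covariance of a Gaussian signal. Optimality in $Q$, together with type 2, makes the ridge fit to this signal feasible. Optimality in $D$ makes every row unimportant, so independent noise can hide the signal while barely changing the objective. Appendix B gives the details.

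Obtaining a Gaussian prior by duality follows Juditsky and Nemirovski (2018). Reweighting rows to flatten their scores is an idea of Cohen et al. (2015).

The proof also finds a good ellipsoid for boxes, symmetric polytopes given by facets, and other intersections of ellipsoids.

**Corollary 7.** *Let $\mathcal C=\{x:x^\top Q_jx\le1,\ j\in[N]\}$ be bounded, with all $Q_j\succeq0$, and suppose $\lambda=C\varepsilon\log(2N)\le1/2$. By solving $O(n\log 2n)$ semidefinite programs of polynomial size, one can find $Q\in\mathcal Q$ with*
$$\sum_iw_i\le C\,m_\infty(\varepsilon)\log^2(2N)\log(1/\lambda).$$

### 4.2 Lower bounds for non-adaptive algorithms

**Theorem 8.** *Each design below satisfies the stated bounds for all $\varepsilon\in(0,1]$.*

*(a) For the nuclear-norm ball of $k\times k$ matrices, some design has $m_\infty(\varepsilon)\le Ck/\varepsilon^4$ and $m_1(1)\ge k^2/6$. The same holds for the $\ell_1$ ball in $\mathbb R^{k^2}$, with an extra factor $\log^2(2k)$ in the upper bound.*

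*(b) For every symmetric $\mathcal C\subseteq\mathbb R^d$ with $\tau\ge C\log^2(2d)$, some design has*
$$m_1(1)\ge\frac{c\,\varepsilon^4\tau}{\log^3(2d)}\,m_\infty(\varepsilon).$$

*(c) Under the assumptions of (b), some design has*
$$d_{\rm clip}(1/2)\ge\frac{c\,\varepsilon^4\tau^2}{\log^5(2d)}\,m_1(\varepsilon).$$

To combine this with Theorem 6, let $\mathrm{gap}(\mathcal C)$ be the infimum of all $\gamma\ge1$ such that $m_1(\gamma\varepsilon)\le\gamma\,m_\infty(\varepsilon)$ for every design and every $\varepsilon\le1/\gamma$.

**Corollary 9 (When adaptivity helps).** *For every symmetric $\mathcal C\subseteq\mathbb R^d$,*
$$c\,\big(\tau/\log^3(2d)\big)^{1/5}\le\mathrm{gap}(\mathcal C)\le C\tau^4 .$$

*Proof.* The upper bound combines Theorems 4 and 6. For the lower bound, apply Theorem 8(b) with $\varepsilon=1/\gamma$. If $\tau<C\log^2(2d)$, the lower bound is trivial. ∎

### 4.3 Lower bound for the simplex

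**Theorem 10.** *Let $h\ge2$, let $\varepsilon\in(0,1]$, and let $d=k^h$, where $k\ge8$ is a power of two. For the probability simplex in $\mathbb R^d$, some design has*
$$m_h(\varepsilon)\le C\,(100/\varepsilon)^{8h}\log d\qquad\text{and}\qquad m_{h-1}(1)\ge d^{1/h}/2 .$$

Fix $\varepsilon$. For $h=2$, this separates $O(\log d)$ adaptive queries from $\Omega(\sqrt d)$ non-adaptive ones. For $k=2^{2^h}$, a budget $m=2^{\Theta(h)}$ suffices adaptively, while $h-1$ batches require $\exp(m^{\Omega(1)})$ queries. So the number of batches in Theorem 5 has the optimal order. Theorems 8 and 10 are proved in Appendix C.

## 5 Conclusion and future work

For symmetric convex constraints, adaptivity saves at most a square root, up to logarithms and a constant factor in accuracy. The type-2 constant decides whether it saves anything substantial, and also whether ellipsoid scores are nearly optimal on all designs.

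Some questions remain. The simulation in Theorem 5 is not computationally efficient, and its logarithms may be removable. The exponents of $\tau$ in Corollary 9 do not match. When $\tau$ is large, we have no formula for the adaptive complexity of an individual design.

## A Proofs for the upper bounds

### A.1 Proof of Theorem 4

Put $B=A^\top A+\lambda Q$. By Cauchy–Schwarz,
$$\langle Ax,e\rangle\le\|x\|_B\|e\|_H,\qquad\text{where}\quad\|x\|_B^2=\|Ax\|^2+\lambda x^\top Qx.\tag{1}$$

On the column space of $A$, the eigenvalues of $H$ lie in $(0,1]$. For $v=Ax\in K$ we have $v^\top H^\dagger v=\|x\|_B^2$, so $v^\top(H^\dagger-I)v\le\lambda$. On that space $H^\dagger-I$ is positive semidefinite, and its eigenvalues orthogonal to $V$ exceed 1. Also, the projector onto $V$ has $i$-th diagonal entry at most $\min\{1,2(H\Pi)_{ii}\}\le w_i$. Therefore
$$\operatorname{dist}(v,V)^2\le\lambda\quad\text{for all }v\in K,\qquad\dim V\le\sum_iw_i.\tag{2}$$
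This gives the query bound. It also gives $\operatorname{dist}(b,V)\le2$, so $r=b-v_0$ has $\|r\|\le4$ with probability $0.99$.

Condition on such an $r$. The output is $P_K(b+e)$, where $e=\Pi(z-r)-(I-\Pi)r$. Rows of $H\Pi$ with $w_i=0$ vanish, and the other coordinates of $z-r$ are independent and centered. Hence
$$\mathbb E\|e\|_H^2=\sum_{i:\,w_i>0}(H\Pi)_{ii}\,r_i^2\Big(\frac1{w_i}-1\Big)+r^\top H(I-\Pi)r\le2\lambda\|r\|^2\le32\lambda .$$

The vector $u$ in Lemma 1 equals $Ax$ for some $x$ with $x^\top Qx\le4$. By (1), $2\langle u,e\rangle\le\|u\|^2+4\lambda+\|e\|_H^2$. So the excess loss is at most $4\lambda+\|e\|_H^2$, which is at most $324\lambda$ with probability $0.9$. The algorithm aborts with probability at most $0.1$, so the total failure probability is below $1/3$. ∎

### A.2 Proof of Theorem 5

We start with a dimension bound, which is used again in Appendix C.

**Lemma 11.** *Suppose $K$ contains a $k$-dimensional Euclidean ball of radius 2, and let $b$ be uniform on its boundary sphere. Suppose a deterministic algorithm makes at most $j$ queries to coordinates that vary on this ball. Then its excess loss exceeds 1 with probability at least $1/2-j/k$. In particular, $m_\infty(1)\ge k/6$.*

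*Proof.* Center the ball at the origin and assume $j<k$. Orthonormalize the queried functionals within its span, and pad them to exactly $j$ directions. After each query, the unobserved component of $b$ is conditionally uniform on a sphere. So the observed coefficients are distributed like $j$ fixed coefficients, and their expected squared norm is $4j/k$.

By Markov's inequality, the unobserved component has squared norm above 2 with probability at least $1-2j/k$. Its two signs are equally likely and give responses more than 2 apart. The output is within distance 1 of at most one of them. ∎

The next lemma is the main step. Its first part extracts a distribution from a run on default answers, as Price and Zhou (2023) do for classification. Its second part builds a cover from guessed answers, an idea that goes back to Benedek and Itai (1991).

**Lemma 12 (Local estimation).** *Let $\varepsilon\le1$, $m=m_\infty(\varepsilon)$, $\delta\in(0,1)$ and $v\in K$. Set*
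$$T_v=\{u\in K-v:\|u\|^2\le\varepsilon\}.$$
*There is a random set of rows, of expected size $O(m^2\log(2m/\varepsilon)+m\log(1/\delta))$, with the following property. For any fixed $r\in\mathbb R^n$ and any given $\beta\ge\|r\|$, the entries of $r$ on this set determine a vector $\hat r$ such that, with probability at least $1-\delta$,*
$$\sup_{u\in T_v}|\langle u,\hat r-r\rangle|\le400\,\varepsilon\beta .$$

*Proof.* Let $\mathcal A$ be an algorithm with $m$ queries and accuracy $\varepsilon$. Let $q_i$ be the probability that it queries row $i$ on input $v$. Write $q(J)=\sum_{i\in J}q_i$, so that $q([n])\le m$.

*Step 1: estimating one direction.* Fix $u\in T_v$. We claim that
$$q(J)<1/3\quad\Longrightarrow\quad\|u_J\|\le3\varepsilon/2,\tag{3}$$
where $u_J$ is $u$ with the entries outside $J$ set to zero.

Assume $u_J\ne0$ and let $z=u_J/\|u_J\|$. Run $\mathcal A$ with the same random seed on $v$, $v-z$ and $v+z$. All three inputs satisfy the promise. With positive probability, the first run avoids $J$ and the other two succeed. All three runs then return the same point $v+y$. Comparing it with $v$ on input $v-z$, and with $v+u$ on input $v+z$, gives
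$$\|y\|^2+2\langle y,z\rangle\le\varepsilon,\qquad\|y\|^2-2\langle y,z\rangle\le\|u\|^2-2\langle u,z\rangle+\varepsilon .$$
Adding these gives $2\langle u,z\rangle\le3\varepsilon$, which proves (3).

Now take $J=\{i:q_i<1/6,\ u_i^2>16\varepsilon^2q_i\}$. If $q(J)\ge1/6$, then some $J'\subseteq J$ has $1/6\le q(J')<1/3$. This gives $\|u_{J'}\|^2>8\varepsilon^2/3$, contradicting (3). Hence $q(J)<1/6$, and $u'=u-u_J$ satisfies
$$\|u-u'\|\le2\varepsilon,\qquad|u_i'|\le4\varepsilon\sqrt{q_i}\ \text{ if }q_i<\tfrac16,\qquad|u_i'|\le4\sqrt{\varepsilon q_i}\ \text{ for all }i.\tag{4}$$

Sample each row independently with probability $p_i=\min\{1,6q_i\}$, and sum $u_i'r_i/p_i$ over the sample. As an estimate of $\langle u,r\rangle$, this has bias at most $2\varepsilon\beta$ and variance at most $\frac83\varepsilon^2\beta^2$. By Chebyshev's inequality, its error is at most $6\varepsilon\beta$ with probability $5/6$. The sample has expected size at most $6m$, and its distribution does not depend on $u$.

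*Step 2: a short list of directions.* We construct $Y\subseteq T_v$ with $\log|Y|=O(m\log(2m/\varepsilon))$ such that, for all $\|s\|\le1$,
$$\sup_{u\in T_v}\langle u,s\rangle>200\varepsilon\quad\Longrightarrow\quad\max_{y\in Y}\langle y,s\rangle>6\varepsilon.\tag{5}$$

Call a number *admissible* for row $i$ if it is an integer multiple of $\sqrt{\varepsilon q_i}/m$ and has absolute value at most $\sqrt{q_i/\varepsilon}$. Each row has at most $2m/\varepsilon+1$ admissible numbers. Put $\Lambda=(2m/\varepsilon+1)^m$.

Run $\mathcal A$, answering query $i$ with $v_i$ plus a uniformly random admissible number. If it returns $v+y$, let $\tilde y=y\min\{1,\sqrt\varepsilon/\|y\|\}$. By convexity, $\tilde y\in T_v$. Let $\nu$ be the law of $\tilde y$.

Fix $s$ satisfying the premise of (5). Define $s_i'=0$ if $|s_i|>\sqrt{q_i/\varepsilon}$. Otherwise, let $s_i'$ be $s_i$ rounded toward zero to an admissible number. Then $\|s'\|\le1$ and $\|s-s'\|\le1$. By (4), every $u\in T_v$ satisfies
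$$|\langle u,s-s'\rangle|\le2\varepsilon+\sum_i\frac{4\varepsilon q_i}m+4\varepsilon\sum_is_i^2\le10\varepsilon.\tag{6}$$
The three terms account for $u-u'$, the rounded entries and the discarded entries.

With probability at least $2/(3\Lambda)$, the guessed answers agree with $v+s'$ and $\mathcal A$ succeeds on that input. Some $u\in T_v$ has $\langle u,s'\rangle>190\varepsilon$, so in this event
$$2\langle y,s'\rangle\ge\|y\|^2+2\langle u,s'\rangle-\|u\|^2-\varepsilon\ge\|y\|^2+378\varepsilon .$$
If $\|y\|\le\sqrt\varepsilon$, then $\langle\tilde y,s'\rangle\ge189\varepsilon$. Otherwise the AM–GM inequality gives $\langle\tilde y,s'\rangle\ge\sqrt{378}\,\varepsilon$. In both cases (6) yields $\langle\tilde y,s\rangle\ge7\varepsilon$.

Let $\phi(t)=\min\{1,(t/\varepsilon-6)_+\}$. We have shown that $\mathbb E_\nu\phi(\langle\tilde y,s\rangle)\ge2/(3\Lambda)$. Let $Y$ consist of $N$ independent draws $y_1,\dots,y_N$ from $\nu$. Since $\phi$ is $1/\varepsilon$-Lipschitz and $\|y_j\|\le\sqrt\varepsilon$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
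$$\mathbb E\sup_{\|s\|\le1}\Big[\mathbb E_\nu\phi(\langle\tilde y,s\rangle)-\frac1N\sum_j\phi(\langle y_j,s\rangle)\Big]\le\frac2{\sqrt{\varepsilon N}} .$$
For $N=\lfloor9\Lambda^2/\varepsilon\rfloor+1$, some realization makes this supremum smaller than $2/(3\Lambda)$. That realization satisfies (5).

*Step 3: estimating all directions.* Repeat the sample of Step 1 independently $O(\log(2|Y|/\delta))$ times and take medians. With probability $1-\delta$, this estimates $\langle y,r\rangle$ within $6\varepsilon\beta$ for all $y\in Y$.

Choose any $\hat r$ with $\|\hat r\|\le\beta$ that agrees with all the estimates within $6\varepsilon\beta$. Such a vector exists, because $r$ is one. Both vectors $s=\pm(\hat r-r)/(2\beta)$ lie in the unit ball and satisfy $\max_{y\in Y}\langle y,s\rangle\le6\varepsilon$. The lemma now follows from (5). ∎

**Proof of Theorem 5.** We first find a point with excess loss $O(m^2)$, using a simplex argument for the width inequality of Pukhov (1979) and Perel'man (1987).

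Let $k=6m+1$. If $\dim K\ge k$, take a $k$-simplex of maximum volume in $K$. By Lemma 11, its inradius is less than 2. The reciprocal of the inradius is the sum of the reciprocals of the $k+1$ heights, so some height is less than $2(k+1)$. By maximality, all of $K$ lies within that distance of the affine hull $V$ of the corresponding facet. If $\dim K<k$, let $V$ be the affine hull of $K$.

Apply Lemma 2 to $V$ and project the result onto $K$. By Lemma 1, with probability $0.99$ this gives $v_0\in K$ with $\Delta(v_0)\le\Delta_0:=Cm^2$.

Now suppose that $\Delta(v_t)\le\Delta_t$, where $\Delta_t$ is a known number. Apply Lemma 12 at $v_t$ with a fresh sample, $r=b-v_t$ and $\beta^2=1+\Delta_t$. Set $v_{t+1}=P_K(v_t+\hat r)$ and $e=\hat r-r$. Shrinking $y-v_t$ into $T_{v_t}$ shows that
$$|\langle y-v_t,e\rangle|\le400\beta\big(\varepsilon+\sqrt\varepsilon\,\|y-v_t\|\big)\qquad\text{for all }y\in K.$$
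Use this for $y=v^\star$ and $y=v_{t+1}$, recalling that $\|v^\star-v_t\|^2\le\Delta_t$. With $u=v_{t+1}-v^\star$, Lemma 1 gives
$$\Delta(v_{t+1})\le800\beta\big(2\varepsilon+2\sqrt{\varepsilon\Delta_t}+\sqrt\varepsilon\,\|u\|\big)-\|u\|^2\le\frac{\Delta_t}4+C_0\,\varepsilon(1+\Delta_t)$$
for an absolute constant $C_0$.

If $C_0\varepsilon\le1/4$, we may take $\Delta_{t+1}=\Delta_t/2+C_0\varepsilon$. After $t_0=O(\log(m/\varepsilon))$ steps, the excess loss is at most $3C_0\varepsilon$. Take $\delta=1/(10t_0)$, and abort if the number of queries exceeds ten times the bound on its expectation. The total failure probability is at most $0.21$, which proves the first claim.

If $K=-K$, then $T_v\subseteq2T_0$ for every $v\in K$. We can then apply Lemma 12 at $0$ in every step, which only doubles the constant 400. No query set now depends on $b$, so all of them can be requested in one batch. ∎

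## B Proofs for the lower bound on every design

In this appendix $\mathcal C$ is symmetric, so $\mathcal Q$ is compact and convex. We use the following standard form of the type-2 inequality.

**Lemma 13.** *With $\mathcal Q_0=\mathcal Q$, every $Z\succeq0$ satisfies*
$$\mathbb E_{x\sim N(0,Z)}\|x\|_{\mathcal C}^2\le\tau^2\max_{Q\in\mathcal Q_0}\operatorname{tr}(QZ).\tag{7}$$

*Proof.* Scale $Z\ne0$ so that the maximum is 1. We claim that $Z\preceq\sum_j\mu_jx_jx_j^\top$ for some $x_j\in\mathcal C$ and probability weights $\mu_j$. The symmetric matrices dominated by such a sum form a closed convex set. A functional separating $Z$ from this set must be positive semidefinite, and after normalization it is some $Q\in\mathcal Q$ with $\operatorname{tr}(QZ)>1$. This is impossible, which proves the claim.

By Jensen's inequality, $\mathbb E\|x\|_{\mathcal C}^2\le\mathbb E\|\sum_jg_j\sqrt{\mu_j}\,x_j\|_{\mathcal C}^2\le\tau^2$. ∎

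For $X\succeq0$, let $\|X\|_{(k)}$ be the sum of its $k$ largest eigenvalues. Equivalently,
$$\|X\|_{(k)}=\max\{\operatorname{tr}(RX):0\preceq R\preceq I,\ \operatorname{tr}R\le k\}.$$
In particular, for $M\succeq0$ and $a\ge0$,
$$X\preceq M+aI\quad\Longrightarrow\quad\|X\|_{(k)}\le\operatorname{tr}M+ka.\tag{8}$$
Equality holds when $a$ is the $k$-th largest eigenvalue of $X$ and $M=(X-aI)_+$.

**Lemma 14 (The hard distribution).** *There are absolute constants $C_1,C_2$ with the following property. Suppose a compact convex family $\mathcal Q_0\subseteq\mathcal Q$ and a number $\tau\ge1$ satisfy (7). Let $m=m_\infty(\varepsilon)$ and $\lambda=C_1\tau^2\varepsilon$, and let $k$ be an integer with $C_2\tau^4m\le k\le n$. Let $D$ be diagonal with entries in $[0,1]$, and let $Q$ minimize $\|DH_QD\|_{(k)}$ over $\mathcal Q_0$. Put $X=DH_QD$ and $\Psi=\|X\|_{(k)}$. If $X_{ii}\le3\Psi/k$ for all $i$, then $\Psi\le\lambda k/10$.*

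*Proof.* Suppose that $\Psi>\lambda k/10$. We construct a distribution on which every algorithm with $m$ queries fails.

*The dual solution.* The function $\operatorname{tr}(RDH_QD)$ is convex in $Q$ and linear in $R$. By the minimax theorem, there is $R$ with $0\preceq R\preceq I$, $\operatorname{tr}R\le k$ and $\operatorname{tr}(RX)=\Psi$, for which our $Q$ minimizes this function. Its gradient at $Q$ is $-\lambda Z$, where
$$Z=B^{-1}A^\top DRDAB^{-1},\qquad B=A^\top A+\lambda Q.$$
First-order optimality gives
$$\max_{Q'\in\mathcal Q_0}\operatorname{tr}(Q'Z)=\operatorname{tr}(QZ)\le\operatorname{tr}(BZ)/\lambda=\Psi/\lambda.\tag{9}$$

*The response.* Set
$$\theta=\sqrt{\frac mk},\qquad\gamma^2=\frac{\lambda}{3000\tau^2},\qquad\alpha^2=\frac{\gamma^2}\Psi,\qquad p_i=\theta k\Big(\frac{(RXR)_{ii}}\Psi+\frac1n\Big).$$
Since $\operatorname{tr}(RXR)\le\Psi$, we have $\sum_ip_i\le2\theta k$. Draw a signal $s\sim N(0,R)$ and independent noise $z\sim N(0,\operatorname{diag}p)$. Define
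$$b=\alpha D(s+z),\qquad x_0=\alpha B^{-1}A^\top Ds.$$

Let query $i$ reveal $(s+z)_i$, which can only help the algorithm. Fix its seed, and let $S$ be the queried set. Whether a given set is the queried set depends only on the values of $s+z$ on that set. So, given the transcript, $s$ is Gaussian with some mean $\hat s$ and with covariance
$$R-R_{\cdot S}(R_{SS}+\operatorname{diag}p_S)^{-1}R_{S\cdot}.$$
By the law of total covariance,
$$\mathbb E\|\hat s\|_X^2=\mathbb E\operatorname{tr}\big[(R_{SS}+\operatorname{diag}p_S)^{-1}(RXR)_{SS}\big]\le\mathbb E\sum_{i\in S}\frac{(RXR)_{ii}}{p_i}\le\frac{m\Psi}{\theta k}=\theta\Psi .$$
The assumption on the diagonal gives $\mathbb E\|z\|_X^2=\sum_ip_iX_{ii}\le6\theta\Psi$.

*Five events.* Put $\eta=\alpha\|s\|_X$ and $\omega=\alpha(\|\hat s\|_X+\|z\|_X)$. Each of the following fails with probability at most $0.01$.

1. $\|b\|\le1$, so that the promise holds. Indeed, $\mathbb E\|b\|^2\le3k\alpha^2\le0.01$.
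2. $x_0\in\mathcal C$. Indeed, (7) and (9) give $\mathbb E\|x_0\|_{\mathcal C}^2\le\tau^2\gamma^2/\lambda\le0.01$.
3. $\omega\le40\sqrt\theta\,\gamma$. Indeed, $\mathbb E\omega^2\le14\theta\gamma^2$.
4. $\eta\ge\gamma/400$. Indeed, $\eta^2/\gamma^2$ is a convex combination of independent $\chi_1^2$ variables, so $\mathbb Ee^{-t\eta^2/\gamma^2}\le(1+2t)^{-1/2}$. Taking $2t=400^2$ bounds the failure probability by $\sqrt e/400$.

The fifth event is that the output $\hat x$ satisfies $\langle A\hat x,D(s-\hat s)\rangle\le0$. It has probability at least $1/2$, because $s-\hat s$ is symmetric given the transcript. All five events hold with probability at least $0.46$.

*The excess loss.* Write $\Gamma(x)=\|b\|^2-\mathcal L(x)=2\langle Ax,b\rangle-\|Ax\|^2$. We have $\langle Ax_0,b\rangle=\alpha^2s^\top X(s+z)$ and $\|Ax_0\|\le\|x_0\|_B=\eta$. Therefore
$$\Gamma(x_0)\ge\eta(\eta-2\omega).$$
On the other hand, the fifth event and (1) give
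$$\Gamma(\hat x)\le2\big(\|A\hat x\|+\sqrt\lambda\big)\omega-\|A\hat x\|^2\le\omega^2+2\sqrt\lambda\,\omega .$$
Here $\sqrt\lambda\le55\tau\gamma$ and $\omega\le40C_2^{-1/4}\gamma/\tau$. For a large absolute constant $C_2$, it follows that
$$\mathcal L(\hat x)-\mathrm{opt}_{\mathcal C}\ge\Gamma(x_0)-\Gamma(\hat x)\ge\frac{\gamma^2}{2\cdot400^2}.$$
Since $\gamma^2=C_1\varepsilon/3000$, this exceeds $\varepsilon$ for a large absolute constant $C_1$. So with probability at least $0.46$ the promise holds and the algorithm fails. This contradicts $m=m_\infty(\varepsilon)$. ∎

**Lemma 15.** *Let $P$ be the coordinate projection that deletes a set $F$ of rows. If $\|PHP\|_{(k)}\le\lambda k/10$, then $\sum_iw_i\le2|F|+k$.*

*Proof.* Suppose $\operatorname{rank}\Pi\ge k+|F|$. Then the range of $\Pi$ contains a $k$-dimensional subspace vanishing on $F$, which forces $\|PHP\|_{(k)}\ge\lambda k$. Hence $\operatorname{rank}\Pi<k+|F|$. Since $PH\Pi P\preceq PHP$,
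$$\sum_{i\notin F}(H\Pi)_{ii}\le\|PHP\|_{(k+|F|)}\le\lambda(k+|F|)/10 .$$
The rows in $F$ contribute at most $|F|$ to $\sum_iw_i$. ∎

**Proof of Theorem 6.** Let $\lambda=C_1\tau^2\varepsilon$, $\kappa=\lambda/5$ and $k=\lceil C_2\tau^4m_\infty(\varepsilon)\rceil$. We show that $d_{\rm clip}(\lambda)\le3k$. This is trivial if $k>n$. Otherwise, minimize
$$\|DH_QD\|_{(k)}+\kappa\sum_i\log(1/D_{ii}^2)$$
over $Q\in\mathcal Q$ and diagonal $D$ with entries in $(0,1]$. The penalty ensures that a minimizer exists.

At a minimizer, put $X=DH_QD$ and $\Psi=\|X\|_{(k)}$. Let $a$ be the $k$-th largest eigenvalue of $X$, and let $M=(X-aI)_+$. Then $\Psi=\operatorname{tr}M+ka$.

Multiply $D_{ii}^2$ by $1+t$. This replaces $X$ by $EXE$, where $E$ is the identity with its $i$-th entry changed to $\sqrt{1+t}$. We have $EXE\preceq EME+at_+e_ie_i^\top+aI$. So (8) and minimality give
$$0\le tM_{ii}+at_+-\kappa\log(1+t)$$
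whenever the perturbation is feasible. Letting $t\to0$ from each side, we obtain
$$M_{ii}\le\kappa\ \text{ for all }i,\qquad M_{ii}+a\ge\kappa\ \text{ for }i\in F:=\{i:D_{ii}<1\}.$$

If $\Psi>\kappa k/2=\lambda k/10$, then $X_{ii}\le\kappa+a\le3\Psi/k$ for all $i$, contradicting Lemma 14. Hence $\Psi\le\kappa k/2$ and $a\le\kappa/2$. It follows that $M_{ii}\ge\kappa/2$ on $F$, so $|F|\le k$. Deleting $F$ gives $PHP=PXP$, and Lemma 15 yields $\sum_iw_i\le3k$. ∎

**Proof of Corollary 7.** Let $\mathcal Q_0=\operatorname{conv}\{Q_1,\dots,Q_N\}$. For $x\sim N(0,Z)$ and $\mu=\max_j\operatorname{tr}(Q_jZ)>0$, we have $\mathbb E\exp(x^\top Q_jx/(4\mu))\le\sqrt2$. By Jensen's inequality, (7) holds with $\tau^2=4\log(2N)$. Take $\lambda=C_1\tau^2\varepsilon$.

Fix $k$ and start with $F=\emptyset$. Let $P$ delete $F$, and minimize $\Psi=\|PH_QP\|_{(k)}$ over $\mathcal Q_0$. By (8) and a Schur complement, this is a semidefinite program. Stop if $\Psi\le\lambda k/10$. Otherwise, add to $F$ the row with the largest diagonal entry of $X=PH_QP$, and repeat.

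If $k\ge C_2\tau^4m_\infty(\varepsilon)$, Lemma 14 shows that the added row has $X_{ii}>3\Psi/k$. In the notation above, $M_{ii}>2\Psi/k$. By (8), deleting this row multiplies $\Psi$ by at most $1-2/k$. Initially $\Psi\le k$, so the procedure stops within $k\log(10/\lambda)$ steps, and Lemma 15 gives the bound.

Since $m_\infty(\varepsilon)$ is unknown, try $k=2,4,8,\dots$, each with this limit on the number of steps. Once $k>n$, any $Q$ will do. ∎

## C Proofs for the separations

### C.1 Proof of Theorem 8

For a symmetric compact convex set $G$, let $h_G(y)=\max_{x\in G}\langle x,y\rangle$ and $W(G)^2=\mathbb E\,h_G(g)^2$, where $g$ is a standard Gaussian vector. The Euclidean radius of $G$ is at most $W(G)$. By Jensen's inequality, $W(LG)\le\|L\|\,W(G)$ for every linear map $L$.

For $x=(x_1,\dots,x_s)\in(\mathbb R^k)^s$, define the isometric embedding
$$(Ex)_{j,\omega}=2^{-k/2}\langle\omega,x_j\rangle,\qquad j\in[s],\ \omega\in\{-1,1\}^k .$$
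As in Heinrich (2023), the adaptive algorithm first measures the size of each block and then spends its queries on the large ones.

**Lemma 16 (Block designs).** *Let $G\subseteq(\mathbb R^k)^s$ be symmetric, compact and convex, with radius $\rho$. Let $K=EG$ and $\varepsilon\le1$.*

*(i) We have $m_\infty(\varepsilon)\le C\varepsilon^{-4}(s+W(G)^2)\log(2+\rho)$. If $s=1$, the same bound holds for $m_1(\varepsilon)$.*

*(ii) If $G$ contains the Euclidean ball of radius 2 in each block, then $m_1(1)\ge sk/6$.*

*Proof.* For (ii), apply Lemma 11 to each seed of a non-adaptive algorithm. Success probability $2/3$ requires at least $k/6$ expected queries in every block.

For (i), we show how to improve a current point $v\in K$. Let $r=b-v$ and $f_j(\omega)=2^{k/2}r_{j,\omega}$. For uniform $\omega$,
$$\sum_j\mathbb Ef_j(\omega)^2=\|r\|^2,\qquad(E^\top r)_j=\mathbb E[f_j(\omega)\,\omega].$$

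Query $M$ uniform rows in each block, and let $t_j$ be the largest observed value of $|f_j|$. Then query $N_j=\lceil Nt_j^2/\sum_lt_l^2\rceil$ fresh uniform rows of block $j$. Let $\bar f_j$ be $f_j$ clipped to $[-t_j,t_j]$, and let $y_j$ be the average of $\bar f_j(\omega)\,\omega$ over the fresh rows. If $t_j=0$, set $y_j=0$. The new point is $v'=P_K(v+Ey)$.

Given the $t_j$, write $y-E^\top r=\mu+\zeta$, where $\mu$ is the conditional mean.

To bound $\mu$, let $\pi_j=\Pr_\omega(|f_j(\omega)|>t_j)$. By exchangeability, $\mathbb E\pi_j\le1/M$. Every unit vector $a$ has $\mathbb E\langle\omega,a\rangle^4\le3$. Hölder's inequality therefore gives $\|\mu_j\|^2\le\sqrt{3\pi_j}\;\mathbb Ef_j^2$, and so
$$\mathbb E\|\mu\|^2\le\sqrt{3/M}\,\|r\|^2 .$$

To bound $\zeta$, symmetrize, use contraction to replace $\bar f_j$ by $t_j$, and compare the random signs with Gaussians. This gives
$$\mathbb E[h_G(\zeta)\mid t]\le\sqrt{2\pi}\;\mathbb E\,h_G\Big(\big(t_jg_j/\sqrt{N_j}\big)_j\Big)\le3W(G)\Big(\sum_lt_l^2/N\Big)^{1/2},$$
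where the $g_j$ are independent standard Gaussian vectors. Also, $\mathbb E\sum_lt_l^2\le M\|r\|^2$.

Since $G-G=2G$, Lemma 1 gives $\Delta(v')\le\|\mu\|^2+4h_G(\zeta)$. Choose $M=\Theta(\varepsilon^{-2})$ and then $N=\Theta(\varepsilon^{-4}(1+W(G)^2))$, with large enough constants. Using $\|r\|^2\le1+\Delta(v)$, we obtain
$$\mathbb E\,\Delta(v')\le\sqrt{3/M}\,\|r\|^2+12\,W(G)\sqrt{M/N}\,\|r\|\le\frac\varepsilon{12}\big(1+\Delta(v)\big).$$

Start from $v=0$, where $\Delta(0)\le(1+\rho)^2$. After $O(\log(2+\rho))$ steps the expected excess loss is at most $\varepsilon/6$, and Markov's inequality gives accuracy $\varepsilon$. Each step uses at most $sM+s+N$ queries. If $s=1$, all rows can be drawn in advance. ∎

To find such blocks inside an arbitrary constraint set, we use two published results.

**Type and cotype duality** (Pisier, 1989; Tomczak-Jaegermann, 1989). The Gaussian type-2 constant of a $d$-dimensional normed space is at most $C\log(2d)$ times the Gaussian cotype-2 constant of its dual. Thus, writing $\|\cdot\|_*=h_{\mathcal C}$, there are vectors $y_1,\dots,y_J$ with
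$$\sum_j\|y_j\|_*^2=1,\qquad\Big(\mathbb E\Big\|\sum_jg_jy_j\Big\|_*^2\Big)^{1/2}\le w:=\frac{C\log(2d)}\tau.\tag{10}$$

**Restricted invertibility** (Spielman and Srivastava, 2012). If an $l\times J'$ matrix has orthonormal rows and $l\ge4$, then some $\lfloor l/4\rfloor$ of its columns form a matrix with least singular value at least $\sqrt{l/(4J')}$.

**Lemma 17.** *If $\tau\ge C\log^2(2d)$, there is a linear map $U:\mathbb R^d\to\mathbb R^N$, with $1\le N\le d$, such that $U\mathcal C$ contains the unit $\ell_1$ ball and*
$$W(U\mathcal C)^2\le N/\kappa^2,\qquad\text{where}\quad\kappa=c\,\tau/\log^2(2d)\ge1 .$$

*Proof.* Let $Y$ be the matrix whose rows are the vectors in (10), so that $W(Y\mathcal C)\le w$. Put $\mu_j=\|y_j\|_*^2$, and choose $x_j\in\mathcal C$ with $\langle x_j,y_j\rangle=\|y_j\|_*$.

The $J\times J$ matrix $\Gamma$ with columns $\sqrt{\mu_j}\,Yx_j$ has trace 1 and rank at most $d$. Its singular values therefore sum to at least 1. So some $l\le d$ satisfies $\sigma_l(\Gamma)\ge1/(lL)$, where $L=1+\log d$. Also $\sigma_l(\Gamma)\le\|\Gamma\|_F\le w$, which gives $l\ge1/(wL)\ge4$.

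Form $\Gamma'$ by taking $\lceil J\mu_j\rceil$ copies of each column $Yx_j$. It has at most $2J$ columns, and $\Gamma'\Gamma'^\top\succeq J\,\Gamma\Gamma^\top$. Whitening its top $l$ singular directions gives a map $U_1$ such that $U_1\Gamma'$ has $l$ orthonormal rows and $\|U_1\|\le lL/\sqrt J$.

By restricted invertibility, there is a map $U_2$ with $\|U_2\|\le\sqrt{8J/l}$ that sends $N=\lfloor l/4\rfloor$ of the vectors $U_1Yx_j$ to the standard basis of $\mathbb R^N$. Take $U=U_2U_1Y$. Then $U\mathcal C$ contains the unit $\ell_1$ ball, and $W(U\mathcal C)\le\sqrt{8l}\,Lw\le8\sqrt N\,Lw$. ∎

**Proof of Theorem 8.** (a) Apply Lemma 16 with $s=k$. For the nuclear norm, let $G$ be the ball of radius 2, with the matrix rows as blocks. It contains the required Euclidean balls, and it has $\rho=2$ and $W(G)^2=O(k)$. For the $\ell_1$ norm, let $G$ be the ball of radius $2\sqrt k$. It also contains the required balls, and it has $\rho=2\sqrt k$ and $W(G)^2=O(k\log 2k)$.

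(b) Take $U$, $N$ and $\kappa$ from Lemma 17. Since $W(U\mathcal C)\ge1$, we have $N\ge\kappa^2$. Put $k=\lfloor\kappa\rfloor$ and $s=\lfloor N/k\rfloor$, and let $G$ be the projection of $2\sqrt k\,U\mathcal C$ onto the first $sk$ coordinates. This is a linear image of $\mathcal C$ that contains the ball of radius 2 in each block. Moreover, $s+W(G)^2\le6N/\kappa$ and $\rho\le2\sqrt d$. Lemma 16 gives
$$m_1(1)\ge N/12,\qquad m_\infty(\varepsilon)\le C\varepsilon^{-4}(N/\kappa)\log(2d).$$

(c) Take $s=1$, $k=N$ and $G=2U\mathcal C$. Lemma 16 gives $m_1(\varepsilon)\le C\varepsilon^{-4}(N/\kappa^2)\log(2d)$. The set $K$ contains $N$ orthogonal vectors of length 2. For any $Q\in\mathcal Q$ and $\lambda\le1/2$, each of them is within distance 1 of the subspace $V$ in (2). Hence $\sum_iw_i\ge\dim V\ge3N/4$. ∎

### C.2 Proof of Theorem 10

**The design.** Identify the $d$ coordinates with the leaves of a complete $k$-ary tree of depth $h$. For $x$ in the simplex, let $x(z)$ be the total mass of the leaves in the subtree of node $z$. Put $\gamma=\varepsilon/100$ and $R=2\gamma^{1-h}$. For a node $z$ at depth $l\ge1$, define
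$$v_z=R\gamma^{l-1}x(z).$$
Then $v\ge0$ and $\|v\|_1\le2R$.

Each internal node has a block of $k$ rows. These rows apply the orthogonal Hadamard matrix, with entries $\pm k^{-1/2}$, to the values $v_z$ at its children. This defines $A$.

For the analysis, we undo the Hadamard transforms and index $b$ and the points of $K$ by nodes. The promise gives $\|b\|\le3R$. One uniform query in a block gives unbiased estimates of all its coordinates $b_z$, each with variance at most $\|b\|^2$.

**Upper bound.** Put $\theta=\gamma/R$. For each block, draw in advance $O(R^2\theta^{-2}\log d)$ uniform rows. With probability $0.9$, the median-of-means estimates from these rows would be within $\theta$ of $b_z$ at all nodes. Condition on this event.

To *open* a node is to query the rows drawn for its block. Open the root. In each later batch, open those internal nodes at the next depth whose estimate is at least $2\theta$. This takes $h$ batches. Every opened node other than the root has $b_z\ge\theta$, so at most $1+9R^2/\theta^2$ nodes are opened. A budget of $O(R^4\theta^{-4}\log d)=O(\gamma^{-8h}\log d)$ queries therefore suffices.

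Let $\hat b$ contain the estimates at the children of opened nodes and zero elsewhere. Return $\hat v=P_K(\hat b)$.

Let $F$ be the set of internal nodes that were estimated but not opened, and let $J$ be the set of their proper descendants. The nodes in $J$ are exactly those without estimates. The geometric decay of the weights gives
$$\|v_J\|\le2\gamma\|v_F\|\qquad\text{for all }v\in K.$$
On $F$ we have $b_z\le3\theta$. Since $v^\star\ge0$ and $\|v^\star-b\|\le1$,
$$\|v_F^\star\|^2=\langle v_F^\star,b\rangle+\langle v_F^\star,v^\star-b\rangle\le6\gamma+\|v_F^\star\|,$$
so $\|v_F^\star\|\le2$. With $u=\hat v-v^\star$, it follows that $\|b_J\|\le2$ and $\|u_J\|\le2\gamma(4+\|u\|)$. Lemma 1 now gives
$$\Delta(\hat v)\le2\theta\|u\|_1+2\|u_J\|\,\|b_J\|-\|u\|^2\le8\gamma+8\gamma(4+\|u\|)-\|u\|^2\le40\gamma+16\gamma^2\le\varepsilon .$$

**Lower bound.** Choose a uniformly random path $z_0,\dots,z_h$ from the root to a leaf, and let $b=Ae_{z_h}$. The optimum is zero. Fix a deterministic algorithm with $m$ queries in $h-1$ batches.

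Consider a modified run in which batch $t$ is answered correctly on the blocks of $z_0,\dots,z_{t-1}$ and with zero elsewhere. These answers are determined by $z_t$. By induction, the queries of batch $t$ are determined by $z_{t-1}$. Each of them therefore lies in the subtree of $z_t$ with probability at most $1/k$, and only such a query can be answered wrongly. So the real and modified runs differ with probability at most $m/k$.

The output of the modified run is determined by $z_{h-1}$. Distinct leaves give responses at distance at least $2\sqrt2$, so this output has loss at most 1 for at most one of the $k$ choices of $z_h$. The success probability is thus at most $(m+1)/k$. By Yao's principle, $m_{h-1}(1)\ge2k/3-1\ge k/2$. ∎
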